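# On the Troll-Trust Model with Two Hidden Factions: Polynomial-Time Prediction on Every Graph with Polylogarithmic Label Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study edge sign prediction on an arbitrary directed graph with $n$ nodes. With probability $1-\theta$, a label follows the troll-trust model of Le Falher, Cesa-Bianchi, Gentile and Vitale. With probability $\theta$, it tells whether the endpoints belong to the same one of two hidden, uniformly random factions. Let $\theta$ be fixed and known.

When the troll-trust parameters are known, we give a polynomial-time algorithm that estimates the faction relation of every pair of nodes. For each pair, its squared error is at most that of the Bayes estimator trained on a random sample $O(\log n)$ times smaller, up to an inverse-polynomial term. With high probability it is also correct, simultaneously, on all pairs that this smaller sample is likely to connect. For the latter guarantee the logarithmic factor is necessary. When the troll-trust parameters are latent and independent, with known means and variances, both guarantees hold with a factor $O(\log^4 n)$. No assumption is made on degrees, expansion or connectivity.

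## 1 Introduction

The sign of a social link has two classical explanations. The first concerns the endpoints one at a time: some users dislike almost everybody, and some are liked by almost everybody. The second, structural balance [9], concerns the pair: users form factions, and signs record who is on whose side. Predictors of the first kind are local, while those of the second must combine evidence from distant parts of the network.

Le Falher, Cesa-Bianchi, Gentile and Vitale [18] analyzed the first explanation in a setting where the topology is arbitrary and the training edges are random. Their guarantee is stated edge by edge. Roughly, the Bayes label of an edge is learned once its endpoints have logarithmically many training edges. In their experiments, global methods tend to be more accurate than local ones, and slower. This raises the question of which edges of a given network a global method can predict, and whether it can do so efficiently.

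Degrees and cuts do not answer this question. Suppose that $u$ and $v$ are joined by $N$ disjoint paths of length $\ell$, and that each label has correlation $\theta$ with the faction relation of its endpoints. No inner node can be placed with certainty. The relation between $u$ and $v$ can still be learned, but only when $N$ is of order $\theta^{-2\ell}$ or more. Such bundles can serve as the edges of a grid or an expander, and the construction can be nested. A general method has to handle all these structures together.

We answer the question up to logarithmic factors, in a model that mixes both explanations. It is known that no estimator can explain more of the variance of a faction relation than the probability that the two nodes are connected in a bond percolation on the training graph [2, 22]. We show that a polynomial-time algorithm matches this bound on every graph and for every pair, at a smaller percolation parameter. For fixed $\theta$, the parameter is smaller by a factor $O(\log n)$ when the troll-trust parameters are known (Theorem 1). The factor is $O(\log^4 n)$ when they are latent and independent, with known means and variances (Theorem 2). Under random sampling, these factors become the overhead in the number of labels (Corollary 1).

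The algorithm repeatedly finds the two groups of nodes with the best supply of short paths between them. It lets these paths vote on the relative sign, and merges the groups. Choosing the *best* supplied pair forces its paths to be well spread, which makes the vote reliable. When no pair is well supplied, percolation between the remaining groups is weak, and one last weighted vote matches it.

### 1.1 Related work

Balance-based link classification on arbitrary graphs was studied in [10]. Efficient regret bounds against the best two-faction labeling were given in [15]. These results control the total number of mistakes, and do not identify the pairs that can be predicted.

With constant troll-trust parameters equal to $1/2$, our model is the censored block model, also called $\mathbb Z_2$ synchronization. Recovery of *all* factions is understood on random graphs [1, 14]. On general graphs there are conditions in terms of the spectral gap [1] and, for maximum likelihood, in terms of cuts [11]. They do not apply when some nodes cannot be placed. Estimation of individual pairs, or partial recovery, has been treated on trees [12], random graphs [24] and grids [3, 4], by methods specific to each family.

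For general graphs, the closest results are the impossibility bounds of Abbe and Boix-Adserà [2] and of Polyanskiy and Wu [22]. Our theorems are algorithmic converses to them. Results transferring erasure decoding to error decoding for linear codes [16] go in the same direction, but concern whole codewords and give no efficient algorithm. We know of no earlier polynomial-time estimator that is within a polylogarithmic factor of optimal for each pair of an arbitrary graph. The sources of our techniques are discussed at the end of Section 4.

## 2 Notation and Preliminaries

Let $G=(V,E)$ be a directed graph with $n=|V|\ge2$, without loops or repeated edges. Both $(i,j)$ and $(j,i)$ may be present. Each edge $e$ has a label $y_e\in\{-1,+1\}$. The learner knows $G$ and sees the labels of a training set $E_0\subseteq E$, which is chosen independently of the labels and of all latent parameters. A training set has *rate* $\alpha$ if it contains each edge independently with probability $\alpha$.

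As in the reductions of [18], node $i$ has two *ports*. The port $i_{\rm out}$ carries its outgoing edges and $i_{\rm in}$ carries its incoming edges. Paths and connectivity ignore directions.

For $E'\subseteq E$ and $w\in[0,1]$, keep each edge of $E'$ independently with probability $w$. We write
$$\pi_w(u,v;E')$$
for the probability that the kept edges connect $u$ to $v$.

Throughout, $\delta\in(0,1/2]$ is a confidence parameter and
$$L=\lceil\log_2(n/\delta)\rceil\ge2 .$$
*Polynomial time* means a number of arithmetic operations polynomial in $n/\delta$. We set $\operatorname{sgn}(0)=1$, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $x^F=\prod_{e\in F}x_e$.

## 3 Generative Model for Edge Labels

Node $i$ has troll-trust parameters $p_i,q_i\in[0,1]$ and a faction $s_i\in\{-1,+1\}$. The factions are independent and uniform. For $e=(i,j)$ put $\sigma_e=s_is_j$. Fix $\theta\in(0,1]$. Given all parameters, the labels are independent, with
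$$\eta(i,j)=\mathbb P(y_{i,j}=1)=(1-\theta)\frac{p_i+q_j}{2}+\theta\,\mathbb I\{s_i=s_j\}.$$
Equivalently,
$$\mathbb E\,y_{i,j}=(1-\theta)(p_i+q_j-1)+\theta s_is_j .\tag{1}$$
The model of [18] corresponds to $\theta=0$. The Bayes label is $y^*(i,j)=\operatorname{sgn}(\eta(i,j)-\frac12)$.

The only term of (1) that does not split between the endpoints is $s_is_j$. We therefore look for estimates $h(u,v)\in[-1,1]$ of $s_us_v$. When $p$ and $q$ are known, substituting $h$ into (1) predicts a test label with excess square loss $\theta^2\,\mathbb E(h(u,v)-s_us_v)^2$.

The following is the bound of [2, 22], in the form we need. All proofs are in the appendices.

**Proposition 1.** *Let all $p_i,q_i$ lie in $[\kappa,1-\kappa]$, where $0\le\kappa\le\frac12$, and put*
$$\rho=\frac{\theta^2}{\theta+4(1-\theta)\kappa(1-\kappa)}\in[\theta^2,\theta].$$
*Every estimator, even one that knows $p$ and $q$, satisfies*
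$$\mathbb E\big(h(u,v)-s_us_v\big)^2\ge1-\pi_\rho(u,v;E_0).$$

We measure algorithms on the same scale. An estimator *attains level $w$* on $E_0$ if both of the following hold.

1. For every pair $u,v$, we have $\mathbb E(h(u,v)-s_us_v)^2\le1-\pi_w(u,v;E_0)+\delta$.
2. With probability at least $1-\delta$, we have $h(u,v)=s_us_v$ simultaneously for all pairs with $\pi_w(u,v;E_0)\ge\frac14$.

## 4 Algorithms in the Batch Setting

Our algorithm, PathMerge, receives an edge set $E_1\subseteq E_0$, a complex estimate $\xi_e$ of $\sigma_e$ for each $e\in E_1$, and a noise parameter $K\ge1$. It uses
$$\lambda=\frac{2^{-26}}{KL},\qquad \varphi(k)=\frac1{(k+1)^4}.$$

It maintains a partition of $V$ into *blocks*, initially singletons. Each block has a root. Each node $i$ holds a guess $\tau_i$, initially $1$, of the product of $s_i$ with the faction of its root. The *quotient* is the multigraph obtained from $(V,E_1)$ by contracting the blocks and deleting loops. By a *path* we mean a simple path in the quotient. Paths that use different parallel edges are different.

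**1.** Draw $M=\lceil12e^{L+1}\ln(32n^{L+1}/\delta)\rceil$ independent uniform colorings of $V$ with $L+1$ colors. A block has the color of its root. For a path $\gamma$ of length at most $L$, consider the event that its blocks receive distinct colors. Let $c(\gamma)$ be the frequency of this event among the $M$ colorings, divided by its probability.

**2.** For all distinct blocks $A,B$ and all $1\le\ell\le L$, compute the following sums over the paths of length $\ell$ from $A$ to $B$:
$$W_\ell(A,B)=\sum_\gamma c(\gamma),\qquad T_\ell(A,B)=\sum_\gamma c(\gamma)\prod_{(i,j)\in\gamma}\tau_i\tau_j\,\xi_{i,j}.$$

**3.** Find $(A,B,\ell)$ minimizing $t=\big(\varphi(\ell)/W_\ell(A,B)\big)^{1/\ell}$, breaking ties by a fixed rule. Take $t=\infty$ if no $W_\ell(A,B)$ is positive. If $t\le\lambda$, multiply $\tau_i$ by $\operatorname{sgn}\operatorname{Re}T_\ell(A,B)$ for all $i\in B$, merge $B$ into $A$ keeping the root of $A$, and return to Step 2.

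**4.** If $u,v$ share a block, output $h(u,v)=\tau_u\tau_v$. If $u\in A$ and $v\in B\neq A$, output
$$h(u,v)=\tau_u\tau_v\operatorname{Re}\sum_{\ell=1}^L\lambda^\ell\,T_\ell(A,B),\quad\text{clipped to }[-1,1].$$

For each coloring and each starting block, Step 2 is a dynamic program over pairs consisting of the set of colors used and the last block. A walk with distinct colors is automatically simple. The table has at most $2^{L+1}n$ entries, and there are fewer than $n$ merges, so the algorithm runs in polynomial time. The sequence of merges does not depend on $\xi$. This is why the same labels can be reused at every stage.

When $p$ and $q$ are known, we take
$$E_1=E_0,\qquad \xi_{i,j}=\frac{y_{i,j}-(1-\theta)(p_i+q_j-1)}{\theta},\qquad K=\frac4{\theta^2}.\tag{2}$$

**Theorem 1.** *Suppose that $\theta$, $p$ and $q$ are known. On every graph and every training set, PathMerge with input (2) runs in polynomial time and attains level*
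$$w=c\,\theta^2/L,$$
*where $c>0$ is an absolute constant. This holds for every fixed assignment of factions.*

In particular, with probability at least $1-\delta$, substituting $h$ into (1) recovers $y^*(i,j)$ on all test edges with $\pi_w(i,j;E_0)\ge\frac14$.

### 4.1 Latent Troll-Trust Parameters

Now let the $p_i$ be drawn from one prior and the $q_i$ from another, independently of each other and of the factions. The learner knows $\theta$ and the mean and variance of each prior. Put $\bar y=(1-\theta)(\mathbb Ep+\mathbb Eq-1)$. Define the *effect* $z_x$ of a port $x$ by
$$z_{i_{\rm out}}=(1-\theta)(p_i-\mathbb Ep),\qquad z_{j_{\rm in}}=(1-\theta)(q_j-\mathbb Eq).$$
Then (1) reads $\mathbb E\,y_e=\bar y+\sum_{x\in e}z_x+\theta\sigma_e$, where $x$ ranges over the two ports of $e$.

Two consecutive edges of a path may share a port, and its effect then biases the vote. At ports of large degree we estimate the effect from the trollness or trustworthiness feature, and subtract it. At the other ports we cancel the bias by adding imaginary noise.

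Call a port *heavy* if it has at least $D=\lceil2^{14}L^3/\theta^2\rceil$ training edges, and *light* otherwise. One run of the algorithm is as follows.

**1.** By independent fair coins, mark each port as a *reference* or not, and each training edge as a *pilot* or not.

**2.** For each heavy port $x$, let $\hat z_x$ be the average of $y_e-\bar y$ over the pilot edges at $x$ whose other port is a reference. An empty average is $0$.

**3.** For each light port $x$, let $\zeta_x=\pm\sqrt{\operatorname{Var}z_x}$, with an independent uniform sign.

**4.** Let $E_1$ consist of the training edges that are not pilots and have no light reference port. Run PathMerge with $K=36D/\theta^2$ and
$$\xi_e=\frac1\theta\Big(y_e-\bar y-\sum_{x\in e\text{ heavy}}\hat z_x+\sqrt{-1}\sum_{x\in e\text{ light}}\zeta_x\Big).$$

We perform $J=\lceil7\ln(2n^2/\delta)\rceil$ runs on the same labels, with fresh coins and with $\delta/(10J)$ in place of $\delta$. If $u,v$ share a block in some run, we output the sign found by the first such run. Otherwise we output the estimate of the first run.

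**Theorem 2.** *Suppose that the troll-trust parameters are latent and independent as above, and that $\theta$ and the prior means and variances are known. There are absolute constants $c,C>0$ such that, on every graph and every training set, this algorithm runs in polynomial time and attains level*
$$w=c\,\theta^4/L^4.$$
*Moreover, with probability at least $1-\delta$, the estimates $\hat z$ of the first run satisfy*
$$\operatorname{sgn}\big(\bar y+\hat z_{i_{\rm out}}+\hat z_{j_{\rm in}}+\theta h(i,j)\big)=y^*(i,j)$$
*for all test edges such that $\pi_w(i,j;E_0)\ge\frac14$, both ports have at least $CL^3/\theta^2$ training edges, and $|\eta(i,j)-\frac12|\ge\theta/L$.*

Some knowledge of the variances is necessary. Let $\theta\le\frac14$ and $p\equiv\frac12$, and let $u$ and $v$ both point to the same $N$ other nodes. Given $s_u,s_v$, the $N$ label pairs are i.i.d. If $\mathbb Eq=\frac12$, they have zero means and correlation $(1-\theta)^2\operatorname{Var}q+\theta^2s_us_v$. The prior $q\equiv\frac12$ with $s_us_v=1$ therefore yields the same observations as the prior $(1-\theta)(q-\frac12)=\pm\sqrt2\,\theta$ with $s_us_v=-1$, however large $N$ is.

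### 4.2 Random Training Sets

**Corollary 1.** *Take the assumptions, the algorithm and the level $w$ of Theorem 1 or of Theorem 2. Let $\rho$ be as in Proposition 1, and put $\Lambda=\rho/w$. Suppose that the algorithm receives a training set of rate $\alpha$.*

*(a) For every pair $u,v$, its mean squared error on $s_us_v$ exceeds by at most $\delta$ that of the best estimator with a training set of rate $\alpha/\Lambda$.*

*(b) With probability at least $1-2\delta$, it outputs $s_us_v$ for all pairs with $\pi_{\alpha w}(u,v;E)\ge\frac12$.*

*The overhead is $\Lambda=O(L/\max\{\theta,\kappa\})$ under Theorem 1, and $\Lambda=O(L^4/\theta^3)$ under Theorem 2.*

In part (b), no estimator can raise the level of Theorem 1 by more than a constant factor. Fix $\theta<1$ and a small $\delta$, let $G$ be a tournament, and let $p\equiv q\equiv\frac12$. For large $n$, all pairs have $\pi_{3/n}(u,v;E)\ge\frac12$. So (b) recovers every faction relation at rate $\alpha=3/(nw)$. This requires $\alpha n(1-\sqrt{1-\theta^2})\ge(1-o(1))\ln n$ by [14]. Hence $w\le(3+o(1))\theta^2/\ln n$.

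**Further related work.** Sums over self-avoiding or non-backtracking paths were used for block models in [19, 20]. Hopkins and Steurer [17] evaluated such estimators by color coding [6], and Step 1 of PathMerge builds a balanced family of colorings in the sense of [5]. Controlling a path estimator through the intersections of two paths is the method of [3], which relies on [7]. Contracting one well-connected pair at a time is familiar from minimum cut algorithms [21]. Lemma 2 below is in the spirit of spread measures [13], and our moment estimates are a form of hypercontractivity [8]. Removing a bias with imaginary noise goes back to Stefanski [25]. The new ingredient is the extremal choice of pair and length under the profile $\varphi$. It yields well-spread paths on any graph, at the cost of a single logarithm.

## 5 Algorithms in the Online Setting

Theorem 1 holds for every training set, so it also applies when edges are revealed one at a time. In each round, run PathMerge on the labels seen so far. Predict if the endpoints of the new edge share a block, and abstain otherwise.

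**Theorem 3.** *Suppose that $\theta$, $p$ and $q$ are known, and that the edges arrive in any order fixed in advance. With probability at least $1-\delta$, this learner, run with confidence parameter $\delta/n^2$, abstains $O(nL/\theta^2)$ times and outputs the Bayes label in every other round.*

## 6 Conclusions and Open Problems

In the two-faction model with fixed $\theta$, percolation on the training graph determines, up to logarithmic factors, which faction relations can be learned. Under our assumptions on the troll-trust parameters, no topology creates a larger gap between efficient and unrestricted estimators.

The algorithm is not practical as it stands: its constants are large and its running time is far from linear. We do not know whether the overhead in Corollary 1(a) can be made constant in polynomial time. The exponents in Theorem 2 are probably not optimal, and that theorem does not cover priors under which $p_i$ and $q_i$ are dependent.

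## A Proofs from Section 3

*Proof of Proposition 1.* Put $U=s_us_v$. We replace the training labels, one at a time, by observations that reveal $\sigma_e$ with probability $\rho$ and reveal nothing otherwise. After all replacements, the least mean squared error for $U$ is $1-\pi_\rho(u,v;E_0)$. It suffices to show that no replacement increases this error.

Condition on the observations of all edges other than $e$. Write $\mathbb E[U\mid\sigma_e]=a+b\sigma_e$ and $v_e=\operatorname{Var}\sigma_e$. We may assume $v_e>0$. The new observation reduces the error by $\rho b^2v_e$. Since $y_e$ is binary, it reduces the error by
$$b^2\,\frac{\operatorname{Cov}(\sigma_e,y_e)^2}{\operatorname{Var}y_e}=\frac{b^2\theta^2v_e^2}{\operatorname{Var}y_e}.$$
The label is a mixture of $\sigma_e$ and a troll-trust label, and $v_e\le1$. Hence
$$\operatorname{Var}y_e\ge\theta v_e+4(1-\theta)\kappa(1-\kappa)\ge\theta^2v_e/\rho .$$
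So the reduction due to $y_e$ is at most $\rho b^2v_e$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 1

We begin with a moment inequality and a counting lemma. The first rests on the following result of [23]. For $r\ge2$, a complex random variable $X\in L^r$ and a $\sigma$-field $\mathcal G$,
$$\|X\|_r^2\le\|\mathbb E[X\mid\mathcal G]\|_r^2+(r-1)\,\|X-\mathbb E[X\mid\mathcal G]\|_r^2 .\tag{3}$$

**Lemma 1.** *Consider finitely many independent random variables. For each set $S$ of them, let $X_S$ be a bounded complex function of the variables in $S$ whose mean in each one of these variables is zero. Then, for $r\ge2$,*
$$\Big\|\sum_SX_S\Big\|_r^2\le\sum_Sr^{|S|}\|X_S\|_r^2 .$$

*Proof.* Averaging over one variable deletes the terms that contain it and leaves the others unchanged. Thus (3) splits the sum into these two groups, with a factor at most $r$ on the group that contains the variable. Repeat within each group for each remaining variable. ∎

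Let $N_k(A,B)$ be the number of paths of length $k$ between blocks $A$ and $B$, with $N_0(A,B)=\mathbb I\{A=B\}$. We say that the quotient is *$t$-sparse* if
$$N_k(A,B)\le2\varphi(k)\,t^{-k}\qquad\text{for all blocks }A,B\text{ and all }0\le k\le L.$$

**Lemma 2.** *Let the quotient be $t$-sparse. Fix $A\ne B$ and $1\le f\le\ell\le L$. For an edge set $F$, let $N_F$ count the paths of length $\ell$ from $A$ to $B$ that contain $F$. Then*
$$\sum_{|F|=f}N_F^2\le f!\,(2^{11}t)^f\,\varphi(\ell)\,t^{-\ell}N_\ell(A,B).$$

*Proof.* A path containing $F$ has a *pattern* $P$. The pattern records the order in which the edges of $F$ are met, the direction in which each is crossed, and the lengths $\mathbf k=(k_0,\dots,k_f)$ of the gaps before, between and after them. Thus $\sum_i(k_i+1)=\ell+1$. Let $N_{F,P}$ count the paths with pattern $P$.

Let $i^*$ be the first index of a longest gap, and put
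$$\psi(P)=\psi(\mathbf k)=\prod_{i\ne i^*}(k_i+1)^{-2}.$$
The vector $\mathbf k$ is determined by $i^*$ and its other entries. Since $\sum_{k\ge0}(k+1)^{-2}<2$,
$$\sum_{\mathbf k}\psi(\mathbf k)\le(f+1)2^f .\tag{4}$$

The pattern fixes the end blocks of every gap. Also $k_{i^*}+1\ge(\ell+1)/(f+1)$, so $\varphi(k_{i^*})\le(f+1)^4\varphi(\ell)$. Sparsity gives
$$N_{F,P}\le\prod_{i=0}^f2\varphi(k_i)t^{-k_i}\le2^{f+1}t^{f-\ell}(f+1)^4\varphi(\ell)\,\psi(P)^2.\tag{5}$$

There are $f!\,2^f$ choices of order and directions. By Cauchy–Schwarz, (4) and (5),
$$N_F^2\le\Big(\sum_P\psi(P)\Big)\sum_P\frac{N_{F,P}^2}{\psi(P)}\le2\,f!\,8^f(f+1)^5\,t^{f-\ell}\varphi(\ell)\sum_PN_{F,P}\,\psi(P).$$

A path and a gap vector together determine $F$ and $P$. Therefore
$$\sum_{F,P}N_{F,P}\,\psi(P)=N_\ell(A,B)\sum_{\mathbf k}\psi(\mathbf k).$$
Apply (4) once more, and use $2\cdot16^f(f+1)^6\le2^{11f}$. ∎

We now state what PathMerge needs from its input. Fix the factions. Call an edge set *thin* if no node meets more than two of its edges. Every subset of a path is thin. The input is *$K$-admissible* if $\sigma_e\xi_e=m_e+\varepsilon_e$, where:

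- the $m_e$ are real constants with $|m_e-1|\le1/(8L)$;
- $\mathbb E\,\varepsilon^F=0$ for every nonempty thin $F$;
- for all $f\ge1$, all real $r\ge2$, and all real coefficients $\beta_F$ indexed by thin sets of size $f$,
$$\Big\|\sum_F\beta_F\,\varepsilon^F\Big\|_r^2\le(Kr)^f\sum_F\beta_F^2.\tag{6}$$

**Lemma 3.** *Let the input be $K$-admissible, and put $w_0=\lambda/2$.*

*(a) With probability at least $1-\delta$, all pairs in a common block have $h(u,v)=s_us_v$, and all pairs with $\pi_{w_0}(u,v;E_1)\ge\frac18$ lie in a common block.*

*(b) For every pair, $\mathbb E(h(u,v)-s_us_v)^2\le1-\pi_{w_0}(u,v;E_1)+\delta$.*

*Proof.* **Colorings.** A set of at most $L+1$ nodes receives distinct colors with probability at least $(L+1)!/(L+1)^{L+1}\ge e^{-L-1}$. There are at most $n^{L+1}$ nonempty such sets. By a Chernoff bound, the probability that some weight $c(\gamma)$, at some stage, falls outside $[\frac12,\frac32]$ is at most
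$$2n^{L+1}\exp(-Me^{-L-1}/12)\le\delta/16.$$

Fix colorings for which this does not happen. The sequence of partitions is now deterministic, and $N_k\le2W_k$ for $1\le k\le L$. At a merge, the quotient is $t$-sparse for the minimizing value $t\le\lambda$. At termination it is $\lambda$-sparse.

**The path sums.** Consider a $t$-sparse quotient with $t\le\lambda$, distinct blocks $A,B$, and a length $\ell$. Put
$$g_\ell=t^\ell W_\ell(A,B),\qquad X_\ell=t^\ell\sum_\gamma c(\gamma)\prod_{e\in\gamma}(m_e+\varepsilon_e).$$
If all guesses $\tau_i$ are correct, the factions of the intermediate roots cancel along each path. In that case $t^\ell T_\ell(A,B)$ equals $X_\ell$ times the product of the factions of the roots of $A$ and $B$. We study $X_\ell$ itself, without conditioning on the guesses.

Write $X_\ell=\sum_{f=0}^\ell X_{\ell,f}$, where $X_{\ell,f}$ has degree $f$ in $\varepsilon$. Any product of at most $L$ of the $m_e$ lies in $[\frac78,\frac87]$. Hence $X_{\ell,0}\in[\frac78g_\ell,\frac87g_\ell]$, and the coefficient $\beta_F$ of $\varepsilon^F$ lies in $[0,2t^\ell N_F]$. For $f\ge1$, Lemma 2 yields
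$$\sum_{|F|=f}\beta_F^2\le8\,f!\,(2^{11}t)^f\varphi(\ell)g_\ell\le(2^{14}ft)^f\varphi(\ell)g_\ell .$$

Apply (6) with $r=4L/f\ge4$. This choice cancels the factor $f^f$:
$$\|X_{\ell,f}\|_{4L/f}\le(2^{16}KLt)^{f/2}\sqrt{\varphi(\ell)g_\ell}\le32^{-f}\sqrt{\varphi(\ell)g_\ell}.\tag{7}$$

**Merges.** The triple chosen in Step 3 has $g_\ell=\varphi(\ell)$. By (7) and Markov's inequality,
$$\mathbb P\big(|X_{\ell,f}|>16^{-f}g_\ell\big)\le(2^{-f})^{4L/f}=2^{-4L}.$$
Except with probability $L2^{-4L}$, we thus have $\operatorname{Re}X_\ell\ge(\frac78-\frac1{15})g_\ell>0$. A union bound over all merges has total probability at most $nL2^{-4L}\le\delta/32$. Outside this event, induction on the merges shows that all guesses remain correct.

**Pairs in different blocks.** At termination, let $u\in A$ and $v\in B\ne A$. Take $t=\lambda$ and $g=\sum_{\ell=1}^Lg_\ell$. The stopping rule gives
$$g\le\sum_{\ell\ge1}\varphi(\ell)<\tfrac1{12}.$$

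If percolation connects $u$ to $v$, then the quotient contains either a kept path from $A$ to $B$ of length at most $L$, or a kept path of length exactly $L$ starting at $A$. Therefore
$$\pi_{w_0}(u,v;E_1)\le\sum_{\ell=1}^L2^{-\ell}\cdot2g_\ell+n\,2^{-L}\cdot2\varphi(L)\le g+\frac\delta{40}<\frac18.\tag{8}$$
This completes the proof of (a).

For (b), let $X=\sum_\ell X_\ell$. Then $\mathbb EX=\sum_\ell X_{\ell,0}\in[\frac78g,\frac87g]$. By (7) and Cauchy–Schwarz,
$$\|X-\mathbb EX\|_2\le\frac1{31}\sum_\ell\sqrt{\varphi(\ell)g_\ell}\le\frac{\sqrt g}{31}.$$
Since $g<\frac1{12}$,
$$\mathbb E(1-\operatorname{Re}X)^2\le\Big(1-\frac78g\Big)^2+\frac g{31^2}\le1-g.$$

When the guesses are correct, $s_us_vh(u,v)$ is $\operatorname{Re}X$ clipped to $[-1,1]$, and clipping does not increase the distance from $1$. Pairs in a common block then have zero loss. The two failure events add at most $4(\delta/16+\delta/32)$ to the expected loss. Together with (8), this proves (b). ∎

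*Proof of Theorem 1.* For the input (2), take $m_e=1$ and $\varepsilon_e=\sigma_e(y_e-\mathbb Ey_e)/\theta$. The $\varepsilon_e$ are independent, centered and bounded by $2/\theta$. By Lemma 1, the input is $(4/\theta^2)$-admissible. Lemma 3 gives the claim with $w=2^{-29}\theta^2/L$. ∎

### B.2 Proof of Theorem 2

The next two lemmas concern a single run with confidence parameter $\delta$. Let $\mathcal F$ be the $\sigma$-field generated by the marks, the factions, the effects of all heavy ports and all reference ports, and the labels used to compute the $\hat z_x$.

**Lemma 4.** *Outside an $\mathcal F$-measurable event of probability at most $\delta/100$, the input of PathMerge is $(36D/\theta^2)$-admissible conditionally on $\mathcal F$.*

*Proof.* **Heavy ports.** Each training edge at a heavy port $x$ enters the average $\hat z_x$ independently with probability $\frac14$. So at least $D/8$ edges enter, except with probability $e^{-D/32}$.

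These edges lead to distinct nodes. Given the marks, $z_x$, and the faction of the node of $x$, their values $y_e-\bar y$ are independent with mean $z_x$, and lie in an interval of length $2$. By Hoeffding's inequality and a union bound over the ports,
$$|\hat z_x-z_x|\le\frac\theta{16L}\quad\text{for all heavy }x,\tag{9}$$
except with probability $2n(e^{-D/32}+2e^{-4L})\le\delta/100$.

**Decomposition.** Condition on $\mathcal F$ and assume (9). The labels in $\mathcal F$ involve only heavy ports and reference ports. Hence the effects of the light ports that meet $E_1$ are still independent and follow their priors. For these ports put $Z_x=z_x+\sqrt{-1}\,\zeta_x$. Then
$$\mathbb EZ_x=\mathbb EZ_x^2=0,\qquad|Z_x|\le2.$$

Let $\nu_e$ be $y_e$ minus its mean given all node parameters. Given the $Z_x$, the variables $\nu_e$ with $e\in E_1$ are independent, centered and bounded by $2$. We have $\sigma_e\xi_e=m_e+\varepsilon_e$ with
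$$m_e=1+\frac{\sigma_e}\theta\sum_{x\in e\text{ heavy}}(z_x-\hat z_x),\qquad\varepsilon_e=\frac{\sigma_e}\theta\Big(\nu_e+\sum_{x\in e\text{ light}}Z_x\Big).$$
By (9), $|m_e-1|\le1/(8L)$.

Let $F$ be thin, of size $f\ge1$. Then $\varepsilon^F$ is a sum of at most $3^f$ terms of the form
$$\pm\theta^{-f}\,\nu^{F'}\prod_{e\in F\setminus F'}Z_{o(e)},$$
where $F'\subseteq F$ and $o(e)$ is a light port of $e$. Since $F$ is thin, each $Z_x$ has exponent at most two. Every term therefore has mean zero.

**Moments.** Write $Y=\sum_F\beta_F\varepsilon^F=\theta^{-f}\sum_{F'}\nu^{F'}Q_{F'}$, where each $Q_{F'}$ is a polynomial in the $Z_x$. Apply Lemma 1 conditionally on the $Z_x$, and then the triangle inequality in $L^{r/2}$:
$$\|Y\|_r^2\le\theta^{-2f}\sum_{F'}(4r)^{|F'|}\,\|Q_{F'}\|_r^2 .$$

Fix $F'$ and let $k=f-|F'|$. Group the terms $(F,o)$ of $Q_{F'}$ by the image $S$ of $o$, so that $|S|\le k$. Each group has mean zero in every $Z_x$ with $x\in S$. A term is determined by its $k$ incidences $(e,o(e))$, chosen among at most $kD$ incidences at $S$. So a group has at most $\binom{kD}k\le(3D)^k$ terms, each bounded by $2^k|\beta_F|$. Lemma 1 and Cauchy–Schwarz within each group give
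$$\|Q_{F'}\|_r^2\le(12Dr)^k\sum_{F\supseteq F',\ o}\beta_F^2 .$$
Each $F$ occurs with at most $3^f$ pairs $(F',o)$. Hence $\|Y\|_r^2\le(36Dr/\theta^2)^f\sum_F\beta_F^2$. ∎

**Lemma 5.** *Let $w_0=2^{-27}/(KL)$ with $K=36D/\theta^2$. Averaging over the marks,*
$$\mathbb E\,\pi_{w_0}(u,v;E_1)\ge\pi_{w_0/18}(u,v;E_0).$$

*Proof.* The left side is the connection probability in the following model. Each edge of $E_0$ has a coin that keeps it with probability $w_0/2$. Each light port has a fair switch that, when off, deletes all its edges. We remove the switches one at a time, and each time we divide by $3$ the probabilities of the coins at that port. No coin is affected more than twice. It remains to show that a step cannot increase the connection probability.

Condition on everything except the switch and the coins at the current port. If $u,v$ are connected without the edges of this port, nothing changes. Otherwise, let $a$ be the connection probability after the step. Some edge at the port must be kept, so $a\le Dw_0\le\frac13$. The old coins dominate the union of three independent copies of the new ones. The connection probability before the step is therefore at least
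$$\tfrac12\big(1-(1-a)^3\big)\ge\tfrac32a(1-a)\ge a.\qquad∎$$

*Proof of Theorem 2.* Let $\delta'=\delta/(10J)$. The corresponding value $L'$ satisfies $L\le L'=O(L)$. Define $D$ and $w_0$ from $L'$, and let $w=w_0/18$. Then $w\ge c\theta^4/L^4$ and $D\le CL^3/\theta^2$. Attaining a level implies attaining every smaller one, so it suffices to treat this $w$.

By Lemmas 3 and 4, with probability at least $1-2J\delta'$ every run satisfies (9) and the conclusion of Lemma 3(a). On this event, the final output is at least as accurate as that of the first run. By Lemmas 3, 4 and 5, the first run has mean squared error at most $1-\pi_w(u,v;E_0)+2\delta'$. The final error is thus at most
$$1-\pi_w(u,v;E_0)+2\delta'+8J\delta'\le1-\pi_w(u,v;E_0)+\delta.$$

Now suppose $\pi_w(u,v;E_0)\ge\frac14$. By Lemma 5, the marks of a run give $\pi_{w_0}(u,v;E_1)\ge\frac18$ with probability at least $\frac17$. The probability that some such pair is missed by all runs is at most $n^2e^{-J/7}\le\delta/2$. So, with probability at least $1-\delta/5-\delta/2$, all these pairs receive the correct sign and (9) holds.

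On this event, consider a test edge as in the last claim. Both of its ports are heavy, so the argument of $\operatorname{sgn}$ is within $\theta/(8L)$ of $2\eta(i,j)-1$. The margin condition makes the two signs equal. ∎

### B.3 Proof of Corollary 1

Percolation with parameter $w$ on a training set of rate $\alpha$ is percolation with parameter $\alpha w$ on $E$. So the error of the algorithm is at most $1-\pi_{\alpha w}(u,v;E)+\delta$. By Proposition 1, applied conditionally on $p$ and $q$, every estimator with rate $\alpha w/\rho$ has error at least $1-\pi_{\alpha w}(u,v;E)$. This proves (a). The bounds on $\Lambda$ follow from $\rho\le\theta^2/\max\{\theta,\kappa\}$.

For (b), let $R=\lfloor1/w\rfloor\ge2^{28}L$. Generate $E_0$ as the union of $R$ independent sets $\omega_1,\dots,\omega_R$ of rate $\alpha w$, together with one more independent set that brings the rate up to $\alpha$. Given $E_0$, each $\omega_k$ is distributed as a percolation on $E_0$ with parameter $w$.

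Fix a pair with $\pi_{\alpha w}(u,v;E)\ge\frac12$. Let $\mathcal B$ be the event $\pi_w(u,v;E_0)<\frac14$, and assume it has positive probability. Each $\omega_k$ connects $u$ to $v$ with probability at least $\frac12$, but with probability less than $\frac14$ given $\mathcal B$. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives
$$\ln\frac1{\mathbb P(\mathcal B)}\ge\sum_{k=1}^R\mathrm{KL}\big(\mathrm{law}(\omega_k\mid\mathcal B)\,\big\|\,\mathrm{law}(\omega_k)\big)\ge\frac R8 .$$
Since $n^2e^{-R/8}\le\delta$, with probability at least $1-\delta$ all such pairs have $\pi_w(u,v;E_0)\ge\frac14$. The second condition in the definition of attaining level $w$ now gives (b). ∎

## C Proofs from Section 5

*Proof of Theorem 3.* Let $w$ be the level in the proof of Theorem 1 for confidence parameter $\delta/n^2$, so that $1/w=O(L/\theta^2)$. There are fewer than $n^2$ rounds. With probability at least $1-\delta$, the conclusion of Lemma 3(a) therefore holds in all of them. Every prediction then uses the true faction relation in (1), and so equals the Bayes label.

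Let $\pi^{(k)}$ be the probability that percolation with parameter $w$ on the first $k-1$ edges connects the endpoints of the $k$-th edge. On the same event, an abstention in round $k$ implies $1-\pi^{(k)}>\frac78$.

In a single percolation on all of $E$, the $k$-th edge is kept and joins two different components of the earlier kept edges with probability $w(1-\pi^{(k)})$. This can happen at most $n-1$ times, so
$$\sum_k\big(1-\pi^{(k)}\big)\le\frac{n-1}w .$$
The number of abstentions is thus at most $\frac87(n-1)/w=O(nL/\theta^2)$. ∎
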